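# Weak Separability Can Be Tested Without Learning Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gauthier, Malhotra, and Troccoli Moretti test whether a consumer belongs to a preference class by first learning her demand. With $l$ goods, their guarantees at accuracy $\varepsilon$ use about $\varepsilon^{-(l+2)}$ observations, and for weak separability they require either false rejections or an NP-hard computation. We show that false rejections can be eliminated for every uniformly continuous functional restriction. Our main result is that weak separability can be tested without learning demand at all. If the largest group contains $k$ goods, a quadratic-time test of size zero detects a regular consumer at distance $\varepsilon$ from separability with $O(\varepsilon^{-(k+1)})$ observations. For a single group containing at most a third of the goods, no size-zero test does better, including the NP-complete exact test. A known smoothness constant lowers the sample size to $O(\varepsilon^{-k})$. When $l>3k$, this is optimal up to logarithms even among tests with positive size.

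**Keywords:** revealed preference, weak separability, sample complexity, property testing

**JEL classification:** C12, C14, D11, D12

## 1 Introduction

Applied demand analysis routinely assumes that a decision maker (DM) has weakly separable preferences, but the exact revealed preference (RP) test of this assumption is NP-complete (Echenique, 2014; Cherchye et al., 2015). Gauthier, Malhotra, and Troccoli Moretti, henceforth GMT, propose a way around this obstacle. They sample prices at random, learn the demand function, and check a functional restriction on the estimate. Their main theorem (GMT, 2024, Theorem 3.1) states that, given a known Lipschitz constant, every uniformly continuous restriction yields a test with size at most $\delta$ and power tending to one.

A revised version (GMT, 2026, Lemma 1 and Theorem 3.1) bounds the power of exact RP tests. With $l$ goods and normalized income, $O(\varepsilon^{-(l+2)}\log^2(1/\varepsilon))$ observations suffice to reject a Lipschitz demand at distance $\varepsilon$ from the class. Both versions attribute the tractability of functional tests to their positive size, and both pay for learning a function of all $l$ prices.

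This paper shows that both costs can be avoided. We first strengthen GMT's general theorem so that the test has size zero and needs no Lipschitz constant (Theorem 3.1). We then turn to weak separability, with groups of at most $k$ goods. Our main result (Theorem 4.1) concerns two tests that only compare pairs of observations.

| Test of weak separability | Size | Computation | Observations at distance $\varepsilon$ |
|---|---|---|---|
| Exact RP test (bound of GMT, 2026) | 0 | NP-complete | $O(\varepsilon^{-(l+2)}\log^2(1/\varepsilon))$ |
| $\mathcal T_0$, no constant known | 0 | $O(n^2l)$ | $O(\varepsilon^{-(k+1)})$ |
| $\mathcal T_\Lambda$, smoothness constant known | 0 | $O(n^2l)$ | $O(\varepsilon^{-k})$ |

For a group of three goods among twenty, the exponent falls from 22 to 4, or to 3 with a known constant. For separability of a single group, these exponents are sharp in the following senses.

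1. If $l\ge 3k$, every size-zero test needs order $\varepsilon^{-(k+1)}$ observations (Theorem 5.1). In the worst case, solving the NP-complete problem saves at most a constant factor.
2. If $l>3k$, every test needs order $\varepsilon^{-k}$ observations up to logarithms, even with a known constant and size $1/3$ (Theorem 5.2).

The argument has two parts. Under separability, the bundle bought within a group determines the group's relative prices. Let $\mathcal R$ be the average angle by which this fails. First, we show that a sample of order $\mathcal R^{-(k+1)/2}$ contains two observations that violate the weak axiom within the group. Second, we construct a concave separable utility whose demand is within order $\sqrt{\mathcal R}$ of the DM's demand. Distance $\varepsilon$ therefore forces $\mathcal R$ to be at least of order $\varepsilon^2$.

Our rates use more structure than the bound of GMT (2026), which permits arbitrary price distributions and irrational alternatives. As in GMT (2024), the DM is rational and smooth. We also require that the sampled prices cover a box of bundles, and we measure distance on that box. The exponents do not depend on the total number of goods, but the constants do.

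Section 2 gives the setup. Section 3 develops two general testing procedures. Section 4 proves the main theorem, and Section 5 proves the lower bounds. Section 6 discusses extensions, and Section 7 concludes.

### 1.1 Related Literature

The closest work is that of GMT (2024, 2026), whose sample sizes derive from Beigman and Vohra (2006). Our general size-zero test uses demand bounds of the kind introduced by Varian (1982). Kübler, Malhotra, and Polemarchakis (2021, Theorem 2) show that such bounds shrink to a point as prices become dense, and we use a variant of that fact.

Varian (1983) observed that the data on a separable group must themselves be rationalizable. Quah (2014) and Cherchye et al. (2015) give exact tests. The test $\mathcal T_0$ checks only the two-observation case of Varian's necessary condition, so the condition itself is classical. GMT (2026) also simulate necessary conditions, although their power theorem concerns exact tests. What is new here is the power guarantee for this condition and its optimality.

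The restriction we use is due to Leontief (1947) and Sono (1961). Goldman and Uzawa (1964) give its Slutsky form. Fisher (1969) studies approximate versions of the Leontief conditions, and Chambers and Echenique (2025) show for several decision models that approximate axioms imply approximate representations. Proposition 4.2 is a result of this type for the distance between demands.

The distinction between testing and learning comes from property testing (Goldreich, Goldwasser, and Ron, 1998). We borrow the idea of waiting for a collision between two samples from work on Boolean functions of few variables (Blais, Ferreira Pinto, and Harms, 2021; Beretta, Harms, and Koch, 2025). Our lower bounds use lower envelopes in the manner of Afriat (1967) and Forges and Minelli (2009), and the standard method of two priors (Tsybakov, 2009).

## 2 Setup

There are $l\ge2$ goods, and income is one. A DM is a continuous, strictly increasing, strictly quasiconcave function $u:\mathbb R^l_+\to\mathbb R$. Her demand $x_u(p)$ maximizes $u$ on $B_p=\{x\ge0:p\cdot x\le1\}$. It is continuous and exhausts the budget.

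The analyst draws prices $p_1,\dots,p_n\in\mathbb R^l_{++}$ independently from a distribution $\sigma$ and observes $x_i=x_u(p_i)$. A utility function *rationalizes* the data if each $x_i$ maximizes it on $B_{p_i}$. Throughout, $\delta\in(0,1/2]$, $|\cdot|$ is the Euclidean norm, and $\angle(q,q')$ is the angle between two vectors.

**Definition 1** (Size Zero). A test has *size zero* for a class if it never rejects a dataset that some member of the class rationalizes.

### 2.1 Separable and Regular Preferences

Partition the goods into groups $g_1,\dots,g_G$, with $G\ge2$. Singletons are allowed, and the largest group has $k\ge2$ goods. When a group $g$ is under discussion, we write $x=(y,z)$ and $p=(q,r)$, where $y$ and $q$ are the coordinates in $g$.

**Definition 2** (Weak Separability). A function on a product of intervals is *weakly separable* if it equals $U(v_1(x_{g_1}),\dots,v_G(x_{g_G}))$ for continuous, strictly increasing $U,v_1,\dots,v_G$. Let $\mathcal C$ be the class of all such functions on $\mathbb R^l_+$.

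Members of $\mathcal C$ need not be smooth or quasiconcave. To study power, we fix the box $X=[1,2]^l=Y\times Z$ and a constant $\Lambda>4$.

**Definition 3** (Regularity). Let $\mathcal M$ be the open subset of $C^2(X)$ on which all first partial derivatives, and all eigenvalues of $-D^2u$, lie in $(1/\Lambda,\Lambda)$. A DM is *regular* if her utility is $C^2$ near $X$ and its restriction to $X$ is in $\mathcal M$.

Neighborhoods always refer to $C^2(X)$, and a DM belongs to a subset of $\mathcal M$ if her restriction does. For $u\in\mathcal M$, define the supporting prices
$$p_u(x)=\frac{\nabla u(x)}{x\cdot\nabla u(x)},\qquad P_u=p_u(X).$$

**Definition 4** (Coverage and Distance). The distribution $\sigma$ *covers* a regular DM $u$ if it has a density between $1/\Lambda$ and $\Lambda$ on $P_u$. For $u'\in\mathcal M$, let $x^X_{u'}(p)$ maximize $u'$ on $B_p\cap X$, and put
$$\operatorname{erf}(u,u')=\int_{P_u}|x_u(p)-x^X_{u'}(p)|\,d\sigma .$$
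The *distance from separability*, $d(u)$, is the infimum of $\operatorname{erf}(u,u')$ over weakly separable $u'\in\mathcal M$.

In words, every bundle in the box can be observed, and $d(u)$ is the smallest average error with which a regular separable model predicts the choices made there. Such models exist, since $\sum_j\log x_j$ is one. The error is the $L^1$ error of GMT (2026), restricted to the box.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $l$ and $\Lambda$ unless we say otherwise. We write $a\asymp b$ if $cb\le a\le Cb$.

**Lemma 2.1.** *Let $\sigma$ cover a regular DM $u$.*

*(a) On $X$, the chosen bundle has a density between $c$ and $C$.*

*(b) For $u'\in\mathcal M$ and compact $X'\subset\operatorname{int}X$, with $c$ depending also on $X'$,*
$$c\int_{X'}|p_u-p_{u'}|\,dx\le\operatorname{erf}(u,u')\le C\int_X|\nabla u-\nabla u'|\,dx .$$

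*Proof.* (a) By the first-order conditions, $x\in X$ is chosen exactly at the price $p_u(x)$. It suffices to show that the Lipschitz map $p_u$ has a Lipschitz inverse. Write $\nabla u(x)=\theta p$ and $\nabla u(x')=\theta'p'$, where $p=p_u(x)$ and $p'=p_u(x')$. Strong concavity gives
$$|x'-x|^2/\Lambda\le(\theta-\theta')\,p\cdot(x'-x)+\theta'(p-p')\cdot(x'-x).$$
Here $|\theta-\theta'|\le C|x-x'|$ and $p\cdot(x'-x)=(p-p')\cdot x'$. Hence $|x-x'|\le C|p-p'|$.

(b) Let $p=p_u(x)$ and $x'=x^X_{u'}(p)$. Then $\nabla u(x)\cdot(x'-x)\le0\le\nabla u'(x')\cdot(x'-x)$, so
$$|x'-x|^2/\Lambda\le(\nabla u'(x)-\nabla u'(x'))\cdot(x'-x)\le(\nabla u'(x)-\nabla u(x))\cdot(x'-x).$$
Together with (a), this gives the upper bound.

For the lower bound, let $x\in X'$. If $x'$ is interior to $X$, then $p_u(x)=p_{u'}(x')$, so $|p_u(x)-p_{u'}(x)|\le C|x-x'|$. Otherwise $|x-x'|\ge c$, and the same inequality holds because supporting prices are bounded. Integrate and use (a). $\square$

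## 3 Framework and Testing Procedure

### 3.1 Functional Tests of Size Zero

Let $\sigma$ be supported on a compact set $\mathcal P\subset\mathbb R^l_{++}$. Let $\mathcal N$ be any family of DMs' demand functions, with distance $\|x-x'\|_\sigma=\int|x-x'|\,d\sigma$. Following GMT, a *uniformly continuous restriction* for $\mathcal F\subset\mathcal N$ is a map $\mathcal R:\mathcal N\to\mathbb R_+$ that vanishes exactly on $\mathcal F$ and satisfies
$$|\mathcal R(x)-\mathcal R(x')|\le\gamma(\|x-x'\|_\sigma),$$
where $\gamma$ is nondecreasing and $\gamma(t)\to0$ as $t\to0$.

GMT use an error bound that holds with high probability. We use one that always holds. Define
$$S_n(p)=\{x\ge0:\ p\cdot x=1,\ \text{and } p_i\cdot x\ge1\text{ whenever }p\cdot x_i<1\},\qquad w_n=\int\operatorname{diam}S_n(p)\,d\sigma .$$
By the weak axiom, every member of $\mathcal N$ that fits the data takes its value at $p$ in $S_n(p)$. Any two such members are therefore within $w_n$ of each other. If all members of $\mathcal N$ are $L$-Lipschitz, the same is true with $w_n^L=2L\int\min_i|p-p_i|\,d\sigma$ in place of $w_n$. The procedure is as follows.

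1. Choose any $\hat x\in\mathcal N$ that fits the data. If there is none, reject.
2. Reject if $\mathcal R(\hat x)>\gamma(w_n)$.

**Theorem 3.1.** *The procedure has size zero for $\mathcal F$. Let the true demand be $x^*\in\mathcal N\setminus\mathcal F$.*

*(i) If $\sigma$ has a density, then almost surely the procedure rejects for all large $n$.*

*(ii) Suppose that the members of $\mathcal N$ are $L$-Lipschitz, that $w_n^L$ is used, and that $\mathcal R(x^*)>2\gamma(w)$ for some $w\in(0,L]$. For any $\sigma$, the procedure has size zero and rejects with probability at least $1-\delta$ once $n\ge C(L/w)^l\log(1/\delta)$. Here $C$ depends only on $\mathcal P$.*

*Proof.* If a member of $\mathcal F$ fits the data, it is within $w_n$ of $\hat x$, so $\mathcal R(\hat x)\le\gamma(w_n)$. Also $\mathcal R(\hat x)\ge\mathcal R(x^*)-\gamma(w_n)$, so the procedure rejects whenever $2\gamma(w_n)<\mathcal R(x^*)$. The same statements hold for $w_n^L$.

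(i) Almost surely the sampled prices are dense in the support of $\sigma$. Fix such a sequence. Let $p$ be a Lebesgue density point of the set where the density of $\sigma$ is positive; $\sigma$-almost every $p$ is one. Take $x\ne x^*(p)$ with $p\cdot x=1$.

The vectors $x$ and $x^*(p)$ are linearly independent. Hence there are an open cone and $\theta>0$ such that $\xi\cdot x<0$ and $\xi\cdot x^*(p)>\theta|\xi|$ for all $\xi$ in the cone. For small $\xi$ in this cone, continuity of $x^*$ shows that $p'=p+\xi$ satisfies
$$p'\cdot x<1,\qquad p\cdot x^*(p')=1-\xi\cdot x^*(p')<1 .$$
These two inequalities thus define a relatively open subset of $\mathcal P$ of positive measure, which contains some $p_i$. So $x\notin S_n(p)$ for large $n$. The compact sets $S_n(p)$ decrease to $\{x^*(p)\}$, and dominated convergence gives $w_n\to0$.

(ii) For $t\le\operatorname{diam}\mathcal P$, partition $\mathcal P$ into at most $Ct^{-l}$ cells $Q$ of diameter at most $t$. A fresh price is farther than $t$ from the sample with probability at most
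$$\sum_Q\sigma(Q)(1-\sigma(Q))^n\le Ct^{-l}/n .$$
Integrating the minimum of this bound and one over $t$ gives $\mathbb Ew_n^L\le CLn^{-1/l}$. By Markov's inequality, a block of $C(L/w)^l$ observations achieves $w_n^L\le w$ with probability at least $1/2$. Additional data can only lower $w_n^L$, so $\lceil\log_2(1/\delta)\rceil$ independent blocks suffice. $\square$

### 3.2 Tests from Pairs of Observations

The previous procedure still learns demand. The next result finds a contradiction much sooner, and it makes no assumption about how choices are made.

Let observations be independent with law $\mathbb P$, and let each determine a pair $(y,q)\in\mathbb R^k\times\mathbb R^k_{++}$, where $k\ge2$. Suppose that $\mathbb P\ge\lambda\nu$ for some $\lambda>0$ and some probability law $\nu$ under which $y$ is uniform on a unit cube $Y$. Define
$$R=\mathbb E_\nu\,\angle(q,q^*),$$
where $q$ and $q^*$ are independent draws from the conditional law of $q$ given the same $y$.

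**Theorem 3.2.** *Let $R>0$, $K>0$ and $\nu(A)=1$. There is $C=C(k,K)$ such that each of the following holds with probability at least $1-\delta$.*

*(i) If $n\ge C\lambda^{-1}R^{-(k+1)/2}\log(1/\delta)$, two sampled observations in $A$ satisfy*
$$q\cdot y'<q\cdot y\quad\text{and}\quad q'\cdot y<q'\cdot y'.\tag{1}$$

*(ii) If $n\ge C\lambda^{-1}R^{-k/2}\log(1/\delta)$, two sampled observations in $A$ satisfy*
$$\angle(q,q')>K|y-y'|.\tag{2}$$

*Proof.* By splitting the sample into independent blocks, it suffices to treat $\delta=1/2$.

*Step 1: a second-moment bound.* Let $W(o,o')$ be a symmetric function of two observations such that
$$0\le W\le M,\qquad \int W(o,\cdot)\,d\nu\le B,\qquad \mu:=\iint W\,d\nu\,d\nu>0.$$
Choose $f=d\nu/d\mathbb P\le1/\lambda$ to vanish outside $A$. Let $V$ be the average of $\widetilde W=f(o)f(o')W(o,o')$ over all pairs in the sample. Then $\mathbb EV=\mu$, while $\widetilde W\le M/\lambda^2$ and $\mathbb E[\widetilde W\mid o]\le B/\lambda$. Disjoint pairs are independent, so
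$$\operatorname{Var}V\le\frac4n\,\mathbb E\big[\mathbb E[\widetilde W\mid o]^2\big]+\frac{2}{n(n-1)}\,\mathbb E\widetilde W^2 .$$
Chebyshev's inequality now gives
$$\mathbb P(V=0)\le\frac4\mu\left(\frac{B}{\lambda n}+\frac{M}{\lambda^2n^2}\right).\tag{3}$$

*Step 2: proof of (i).* Put $h=R/(8\pi k)$. Let $W$ be the indicator that $|y-y'|\le h$ and (1) holds, divided by the volume of a ball of radius $h$. We may take $B=1$ and $M=CR^{-k}$.

For $y\in Y$ and $y'\in\mathbb R^k$, let $a(y,y')$ be the conditional $\nu$-probability, given $y$, that $q\cdot(y'-y)<0$. For $y,y'\in Y$, write $a=a(y,y')$ and $b=a(y',y)$. The conditional probability of (1) is $ab$, and
$$2ab=\big[ab+(1-a)(1-b)\big]+a+b-1\ge a(1-a)+a+b-1 .$$
(The term $a+b-1$ is the Fréchet bound on weak-axiom violations used by Hoderlein and Stoye, 2014.)

Now draw $y$ uniformly from $Y$, and $y'$ uniformly from the ball of radius $h$ around $y$. On the event $y'\in Y$, the joint density is symmetric, so $a$ and $b$ have the same integral there. Therefore
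$$2\mu\ge\mathbb E\big[\mathbf 1\{y'\in Y\}\,(a(1-a)+2a-1)\big]\ge\mathbb E[a(1-a)+2a-1]-2kh .$$
The second inequality holds because $|a(1-a)+2a-1|\le1$, and $y'\notin Y$ has probability at most $2kh$.

Every hyperplane through the center bisects a ball, so $\mathbb Ea=1/2$. The wedge $\{\xi:q\cdot\xi<0\le q^*\cdot\xi\}$ occupies the fraction $\angle(q,q^*)/(2\pi)$ of a centered ball, so $\mathbb E[a(1-a)]=R/(2\pi)$. It follows that $\mu\ge R/(8\pi)$. The right side of (3) is at most
$$\frac{C}{\lambda nR}+\frac{C}{\lambda^2n^2R^{k+1}},$$
which proves (i).

*Step 3: proof of (ii).* Let $t_j=2^{j-1}R$, for those $j\ge0$ with $t_j\le\pi$. For each $j$, partition $Y$ into equal cubes of diameter at most $t_j/(2K)$ and volume $V_j\ge ct_j^k$. Put
$$W=\sum_j\frac{t_j}{V_j}\,\mathbf 1\{y,y'\text{ share a cube of partition }j,\ \angle(q,q')>t_j/2\}.$$
Then $W>0$ implies (2). Summing geometric series, we may take $B=2\pi$ and $M=CR^{1-k}$.

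If $\angle(q,q^*)>t_j$, then any $q'$ makes an angle greater than $t_j/2$ with $q$ or with $q^*$. The $j$th term of $W$ therefore has mean at least $\frac12t_j\,\mathbb P_\nu(\angle(q,q^*)>t_j)$. Since $t_{j+1}-t_j=t_j$,
$$\mu\ge\frac12\int_{R/2}^{\pi}\mathbb P_\nu(\angle(q,q^*)>t)\,dt\ge\frac R4 .$$
The right side of (3) is at most $C/(\lambda nR)+C/(\lambda^2n^2R^k)$. As $k\ge2$, this proves (ii). $\square$

## 4 Weak Separability

### 4.1 The Tests

We consider two tests. Each takes $O(n^2l)$ arithmetic operations, and neither uses knowledge of $\sigma$, $\varepsilon$ or $\delta$.

- $\mathcal T_0$ rejects if two observations satisfy (1) for some group.
- $\mathcal T_\Lambda$ rejects if two observations with bundles in $X$ satisfy (2), with $K=\Lambda^2$, for some group.

**Theorem 4.1.** *The test $\mathcal T_0$ has size zero for $\mathcal C$, and $\mathcal T_\Lambda$ has size zero for the regular DMs in $\mathcal C$.*

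*Moreover, every compact $\mathcal K\subset\mathcal M$ has a neighborhood $\mathcal U\subset\mathcal M$ and a constant $C$ with the following property. Let $u\in\mathcal U$ be a regular DM covered by $\sigma$, and suppose that $d(u)\ge\varepsilon>0$. Then*

*(i) $\mathcal T_0$ rejects with probability at least $1-\delta$ if $n\ge C\varepsilon^{-(k+1)}\log(1/\delta)$;*

*(ii) $\mathcal T_\Lambda$ rejects with probability at least $1-\delta$ if $n\ge C\varepsilon^{-k}\log(1/\delta)$.*

The proof requires a link between the angle in Theorem 3.2 and the distance $d(u)$.

### 4.2 Stability of the Functional Restriction

For $u\in\mathcal M$, define
$$\mathcal R_g(u)=\int_Y\int_Z\int_Z\angle\big(\nabla_yu(y,z),\nabla_yu(y,z')\big)\,dz'\,dz\,dy,\qquad\mathcal R(u)=\max_g\mathcal R_g(u).$$
If $u$ is weakly separable, the functions $u(\cdot,z)$ all order $Y$ in the same way. Their gradients then have the same direction, and $\mathcal R(u)=0$. The next result is a quantitative converse.

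**Proposition 4.2.** *Every compact $\mathcal K\subset\mathcal M$ has a neighborhood $\mathcal U\subset\mathcal M$ and a constant $C$ such that $d(u)\le C\sqrt{\mathcal R(u)}$ for every regular DM $u\in\mathcal U$ and every $\sigma$ that covers her.*

*Proof.* We move each sub-bundle along an indifference surface to a fixed increasing curve, and evaluate $u$ there. Steps 1–3 apply to every $u\in\mathcal M$.

In Steps 1 and 2, fix a group $g$ of size $\kappa\ge2$ and translate coordinates so that $Y=[0,1]^\kappa$. Choose $z^*\in Z$ with
$$\int_Y\int_Z\angle\big(\nabla_yu(y,z),\nabla_yu(y,z^*)\big)\,dz\,dy\le\mathcal R_g(u).\tag{4}$$
Let $v$ be the affine rescaling of $u(\cdot,z^*)$ with $v(0)=0$ and $v(\mathbf 1)=1$. It is concave and $C^2$, and $\partial_jv\asymp1$.

*Step 1: $u$ is nearly constant on the level sets of $v$.* For $0<t<1$, let $\Omega_t$ be the set of $\omega$ in the unit simplex whose ray meets $\{y\in Y:v(y)\ge t\}$. This set is convex, since it is a section of the cone generated by a convex set.

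For $\omega\in\Omega_t$, there is a unique $s=s(t,\omega)$ with $s\omega\in Y$ and $v(s\omega)=t$. The coordinates $(t,\omega)$ parametrize $Y\setminus\{0,\mathbf 1\}$. Since $s\asymp t$ and $\partial_ts\asymp1$, we have $dy\asymp t^{\kappa-1}\,dt\,d\omega$.

The derivative of $\omega\mapsto s\omega$ in a unit direction $\xi$ is
$$s\left(\xi-\frac{\nabla v\cdot\xi}{\nabla v\cdot\omega}\,\omega\right),$$
which is bounded and orthogonal to $\nabla v$. Consequently,
$$|\nabla_\omega[u(s\omega,z)]|\le C\,\angle(\nabla_yu(s\omega,z),\nabla v(s\omega)).$$

We use the following inequality of Acosta and Durán (2004). On a bounded convex domain $\Omega$, every $f\in W^{1,1}(\Omega)$ with mean $\bar f$ satisfies $\|f-\bar f\|_{L^1}\le\frac12\operatorname{diam}(\Omega)\|\nabla f\|_{L^1}$.

Let $\bar u(t,z)$ be the mean of $u(s\omega,z)$ over $\Omega_t$. Apply the inequality on $\Omega_t$, multiply by $t^{\kappa-1}$, and integrate over $t$ and $z$. By (4), the residual $e(y,z)=u(y,z)-\bar u(v(y),z)$ satisfies
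$$\|e\|_{L^1(X)}\le C\,\mathcal R_g(u).\tag{5}$$

*Step 2: a random curve.* Draw $b$ uniformly from $[-\frac12,\frac12]^\kappa$, and put
$$\gamma_b(\tau)=\tau\mathbf 1+\tau(1-\tau)b,\qquad 0\le\tau\le1 .$$
Each coordinate rises from 0 to 1 at a speed between $1/2$ and $3/2$. Thus $v\circ\gamma_b$ is a $C^2$ bijection of $[0,1]$ with derivative $\asymp1$. Define
$$\Gamma=\gamma_b\circ(v\circ\gamma_b)^{-1}\circ v:Y\to Y,$$
so that $v\circ\Gamma=v$. We claim that $\Gamma(y)$ has density at most $C$ when $y$ is uniform on $Y$ and independent of $b$.

If $v(y)=t$, then $y_j\le Ct$ and $1-y_j\le C(1-t)$ for every $j$. Change variables from $y_1$ to $t$ and integrate out the other coordinates. This shows that $v(y)$ has density at most $C[t(1-t)]^{\kappa-1}$. Given $b$, the variable $\tau=(v\circ\gamma_b)^{-1}(v(y))$ therefore has density at most $C[\tau(1-\tau)]^{\kappa-1}$.

For fixed $\tau$, the map $b\mapsto\gamma_b(\tau)$ has Jacobian $[\tau(1-\tau)]^\kappa$. The density of $\Gamma(y)$ at an interior point $y'$ is thus at most
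$$C\int_0^1\left(\frac1\tau+\frac1{1-\tau}\right)\mathbf 1\{|y'_1-\tau|\le\tfrac12\tau(1-\tau)\}\,d\tau .$$
The indicator confines both $\tau/y_1'$ and $(1-\tau)/(1-y_1')$ to $[2/3,2]$. The integral is at most $2\log3$, which proves the claim.

Since $v\circ\Gamma=v$, we have $u(\Gamma(y),z)-u(y,z)=e(\Gamma(y),z)-e(y,z)$. The claim and (5) give
$$\mathbb E_b\int_X|u(\Gamma(y),z)-u(y,z)|\,dx\le C\,\mathcal R_g(u).\tag{6}$$

*Step 3: all groups.* Construct $\Gamma_g$ in this way for each group, with independent curves. For a singleton, let $\Gamma_g$ be the identity. Put
$$\tilde u(x)=u\big(\Gamma_{g_1}(x_{g_1}),\dots,\Gamma_{g_G}(x_{g_G})\big).$$
This function is $C^2$. It is weakly separable, because each $\Gamma_g$ is a continuous, coordinatewise strictly increasing function of a subutility.

Pass from $u$ to $\tilde u$ one group at a time, with $x$ uniform on $X$. At each stage, the groups already replaced are independent random vectors with bounded densities, by Step 2. Hence (6) bounds the expected change at that stage, up to a constant. It follows that some choice of the curves gives
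$$\|\tilde u-u\|_{L^1(X)}\le C\,\mathcal R(u).\tag{7}$$
In particular, $\mathcal R(u)=0$ implies that $u$ is weakly separable on $X$.

*Step 4: regularity of $\tilde u$.* Let $u_0\in\mathcal M$ be weakly separable. Applied to $u_0$, the construction returns $u_0$ for every choice of the parameters $z^*$ and $b$, because each $\Gamma_g$ preserves the corresponding subutility.

The function $\tilde u$ depends continuously in $C^2(X)$ on $u$ and these parameters. Indeed, it is obtained by composing $C^2$ maps on compact sets and inverting bijections of $[0,1]$ whose derivatives are bounded away from zero. The parameters range over a compact set, and $\mathcal M$ is open. So $\tilde u\in\mathcal M$ for all $u$ in a neighborhood of $u_0$, whatever the parameters.

*Step 5: from utility to demand.* Take $u$ in this neighborhood and put $\Delta=\tilde u-u$. For $0<h\le1/2$, Taylor's formula gives
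$$|\partial_j\Delta(x)|\le|\Delta(x\pm he_j)-\Delta(x)|/h+\Lambda h,$$
where $e_j$ is the $j$th unit vector and the sign points toward the center of $X$. Hence $\|\partial_j\Delta\|_{L^1}\le3\|\Delta\|_{L^1}/h+\Lambda h$. If $\mathcal R(u)>0$, take $h=\sqrt{\mathcal R(u)}/4$. Then (7) and Lemma 2.1(b) give $d(u)\le C\sqrt{\mathcal R(u)}$. If $\mathcal R(u)=0$, then $d(u)=0$ by Step 3.

Finally, suppose that $u_0\in\mathcal M$ is not weakly separable. Then $\mathcal R(u_0)>0$. Since $\mathcal R$ is continuous and $d\le\sqrt l$, the inequality also holds near $u_0$, with some constant. Finitely many of these neighborhoods cover $\mathcal K$. $\square$

*Proof of Theorem 4.1.* Suppose that a member of $\mathcal C$ rationalizes the data, and let $v$ be its subutility for a group. Each $y_i$ maximizes $v$ subject to $q_i\cdot y\le q_i\cdot y_i$. By strict monotonicity, $q_i\cdot y_j<q_i\cdot y_i$ implies $v(y_j)<v(y_i)$. So (1) cannot occur.

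If that member is a regular DM, then for bundles in $X$ the direction of $q$ is that of $\nabla_yu(y,z)$. This direction does not depend on $z$, and it turns with $y$ at a rate of at most $\|D^2u\|/|\nabla_yu|\le\Lambda^2$. So (2) cannot occur.

For power, Proposition 4.2 provides a group with $\mathcal R_g(u)\ge c\varepsilon^2$. This group has between 2 and $k$ goods. Let $\nu$ be the law of $(p_u(x),x)$ for $x$ uniform on $X$. By Lemma 2.1(a), the law of an observation dominates $c\nu$. Under $\nu$, the vector $q$ is parallel to $\nabla_yu(y,z)$, so the quantity $R$ in Theorem 3.2 equals $\mathcal R_g(u)$. The two parts of that theorem give (i) and (ii). $\square$

## 5 Optimality

This section considers separability of a single group, so $\mathcal C$ consists of the functions $U(v(y),z)$. The group comprises the first $k$ goods, and there are $m=l-k$ others. Constants may now depend on the reference DM $u_0$ and the neighborhood $\mathcal U$ in each statement.

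We first need a way to bound $d(u)$ from below. Let $X_0=[5/4,7/4]^l=Y_0\times Z_0$. Fix a smooth function $\psi$, compactly supported in the interior of $Y$, that equals $y_2$ on $Y_0$. The vector field $\zeta=(\partial_2\psi,-\partial_1\psi,0,\dots,0)$ is divergence free and equals $(1,0,\dots,0)$ on $Y_0$. Define
$$J_u(z)=\int_Y\frac{\zeta(y)\cdot\nabla_yu(y,z)}{\partial_{z_1}u(y,z)}\,dy .$$

**Lemma.** *If $u'\in\mathcal M$ is weakly separable, then $J_{u'}=0$. Every covered regular DM satisfies*
$$d(u)\ge c\int_{Z_0}|J_u(z)|\,dz.\tag{8}$$

*Proof.* Fix $z$ and put $w=u'(\cdot,z)$. If $w(y)=w(y')$, separability gives $u'(y,\cdot)=u'(y',\cdot)$. Thus $\partial_{z_1}u'(y,z)=\theta(w(y))$ for a positive function $\theta$. Restricting to the diagonal of $Y$ shows that $\theta$ is continuous. The field $\nabla w/\theta(w)$ is therefore a gradient, and integration by parts gives $J_{u'}(z)=0$.

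The entries of $\nabla_yu/\partial_{z_1}u$ are ratios of coordinates of $p_u$, and these coordinates are $\asymp1$. Hence
$$|J_u(z)|=|J_u(z)-J_{u'}(z)|\le C\int_{\operatorname{supp}\zeta}|p_u-p_{u'}|\,dy .$$
Integrate over $Z_0$, apply Lemma 2.1(b), and take the infimum over $u'$. $\square$

### 5.1 Tests of Size Zero

**Theorem 5.1.** *Let $u_0\in\mathcal C$ be any regular DM covered by $\sigma$, and let $\mathcal U\subset\mathcal M$ be any neighborhood of $u_0$. For all small $\varepsilon$, there is a covered regular DM $u\in\mathcal U$ with $d(u)\ge\varepsilon$ whose data are rationalized by a member of $\mathcal C$ with probability at least*
$$1-Cn^2\big(\varepsilon^{2k+2}+\varepsilon^{m+2}\big).$$
*In particular, if $l\ge3k$, a test of size zero for $\mathcal C$ needs $n\ge c\varepsilon^{-(k+1)}$ to reject $u$ with probability $1/2$.*

In the rationalization we construct, each observed bundle is the unique maximizer on its budget. The bound therefore also applies to the exact test as defined by Echenique (2014).

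*Proof.* *Step 1: the alternative.* Fix a smooth, nonzero function $\chi\ge0$ supported in $X_0$. For a small fixed $a>0$ and $\eta\to0$, let
$$u(x)=u_0(x)+a\eta^2\chi(x)\sin(z_1/\eta).$$
The perturbation has $C^2$ norm at most $Ca$, so $u\in\mathcal U$ for small $a$. Near each point, $u$ either equals $u_0$ or is strictly increasing and strictly concave. Thus $u$ is strictly increasing and has no interior local minimum on any segment, so it is a regular DM.

For both $u$ and $u_0$, a local maximum on a budget is global. Their choices therefore agree whenever either lies outside $X_0$. In particular $P_u=P_{u_0}$, so $\sigma$ covers $u$. We also have
$$|\nabla u-\nabla u_0|\le C\eta,\qquad|\nabla_yu-\nabla_yu_0|\le C\eta^2.\tag{9}$$

Expanding the quotient in $J_u$ and using $J_{u_0}=0$ gives
$$J_u(z)=-a\eta\cos(z_1/\eta)\int_Y\frac{\chi\,\partial_{y_1}u_0}{(\partial_{z_1}u_0)^2}\,dy+O(\eta^2).$$
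The integral is continuous in $z$ and positive on an open subset of $Z_0$. By (8), $d(u)\ge c\eta$ for small $\eta$. We take $\eta=\varepsilon/c$.

*Step 2: small caps.* Write $u_0=U_0(v_0(y),z)$, choosing $v_0=u_0(\cdot,z^*)$ for some $z^*\in Z$. Then $v_0$ is strongly concave on $Y$. From now on, subscripts $i,j$ index observations. Call $i$ *marked* if $x_i\in X_0$.

For marked $i$, consider the convex cap $\{x\in B_{p_i}:u_0(x)\ge u_0(x_i)\}$. Since $p_i$ is parallel to $\nabla u(x_i)$, strong concavity and (9) show that its points in $X$ satisfy
$$0\le u_0(x)-u_0(x_i)\le C\eta|x-x_i|-c|x-x_i|^2 .$$
For small $\eta$, convexity then keeps the whole cap inside $X$. Every point of the cap therefore satisfies
$$|x-x_i|\le C\eta,\qquad u_0(x)-u_0(x_i)\le C\eta^2.\tag{10}$$

Next, $\nabla v_0(y_i)$ is a bounded positive multiple of $\nabla_yu_0(x_i)$, and $q_i$ is parallel to $\nabla_yu(x_i)$. The same argument, with the second bound in (9), shows that
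$$q_i\cdot y\le q_i\cdot y_i\ \text{ and }\ v_0(y)\ge v_0(y_i)\quad\Longrightarrow\quad|y-y_i|\le C\eta^2\ \text{ and }\ v_0(y)-v_0(y_i)\le C\eta^4.\tag{11}$$

Say that a marked $i$ *collides* with $j\ne i$ if, with these constants, one of the following holds:

- (a) $|y_i-y_j|\le C\eta^2$ and $|v_0(y_i)-v_0(y_j)|\le C\eta^4$;
- (b) $|z_i-z_j|\le C\eta$ and $|u_0(x_i)-u_0(x_j)|\le C\eta^2$.

The derivatives of $v_0$ and $u_0$ in the first good are bounded below on $X$. Given $x_j$, these conditions therefore confine $x_i\in X_0$ to sets of volume $O(\eta^{2(k-1)+4})$ and $O(\eta^{m+2})$, respectively. By Lemma 2.1(a), the probability of any collision is at most $Cn^2(\eta^{2k+2}+\eta^{m+2})$. It remains to rationalize a dataset with no collisions.

*Step 3: the subutility.* Let $\phi_M(t)=Mt$ for $t\ge0$ and $\phi_M(t)=t/M$ for $t<0$. For marked $i$, put $\ell_i(y)=q_i\cdot(y-y_i)-\theta|y-y_i|$, which is strictly increasing for small $\theta>0$. Define
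$$v(y)=\min\Big\{v_0(y),\ \min_{i\text{ marked}}\big[v_0(y_i)+\phi_M(\ell_i(y))\big]\Big\}.$$
This function is continuous and strictly increasing, and $v\le v_0$.

Let $i$ be marked and $j\ne i$. By (11) and the failure of (a), either $q_i\cdot(y_j-y_i)>0$ or $v_0(y_j)<v_0(y_i)$. Taking $\theta$ small and then $M$ large, we obtain $v(y_j)=v_0(y_j)$ for every $j$, and $v(0)=v_0(0)$. The range of $v$ thus lies in that of $v_0$. For marked $i$, the bundle $y_i$ is the unique maximizer of $v$ subject to $q_i\cdot y\le q_i\cdot y_i$.

*Step 4: the aggregator.* For marked $i$, define $c_i(t)=\min\{q_i\cdot y:v(y)\ge t\}$ on the range of $v$. It is the inverse of the continuous, strictly increasing map $e\mapsto\max\{v(y):q_i\cdot y\le e\}$. By Step 3, $c_i(v(y_i))=q_i\cdot y_i$. We claim that, for $j\ne i$,
$$c_i(v(y_j))+r_i\cdot z_j>1\quad\text{or}\quad u_0(x_j)<u_0(x_i).\tag{12}$$
If both fail, some $(y,z_j)\in B_{p_i}$ has $v_0(y)\ge v(y)\ge v(y_j)=v_0(y_j)$. Then $u_0(y,z_j)\ge u_0(x_j)\ge u_0(x_i)$. Applying (10) to $(y,z_j)$ yields the collision (b), which proves the claim.

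Now put
$$\ell_i'(t,z)=c_i(t)+r_i\cdot z-1-\theta'\big(|c_i(t)-q_i\cdot y_i|+|z-z_i|\big),$$
$$U(t,z)=\min\Big\{U_0(t,z),\ \min_{i\text{ marked}}\big[u_0(x_i)+\phi_{M'}(\ell'_i(t,z))\big]\Big\}.$$
For small $\theta'>0$, the function $u'=U(v(y),z)$ belongs to $\mathcal C$, and $u'\le u_0$. By (12), taking $\theta'$ small and then $M'$ large gives $u'(x_j)=u_0(x_j)$ for every $j$.

An unmarked $x_j$ uniquely maximizes $u_0$ on its budget, so it also uniquely maximizes $u'$. For marked $i$ and $(y,z)\in B_{p_i}$, we have $c_i(v(y))+r_i\cdot z\le1$. Hence $\ell'_i(v(y),z)<0$ unless $z=z_i$ and $v(y)=v(y_i)$, which by Step 3 forces $y=y_i$. So $u'(x)<u'(x_i)$ at every other $x\in B_{p_i}$. $\square$

### 5.2 Tests of Positive Size

We now allow false rejections, and we ask the test to accept only regular separable DMs.

**Theorem 5.2.** *Let $l>3k$, and let $\Lambda$ be sufficiently large given $l$. There are a regular DM $u_0\in\mathcal C$ and a distribution $\sigma$ with the following property. Fix any neighborhood $\mathcal U\subset\mathcal M$ of $u_0$, and consider the covered regular DMs in $\mathcal U$. Suppose that a test rejects each such DM in $\mathcal C$ with probability at most $1/3$, and each such DM with $d(u)\ge\varepsilon$ with probability at least $2/3$. Then, for small $\varepsilon$,*
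$$n\ge c\,\big(\varepsilon\log^2(1/\varepsilon)\big)^{-k}.$$

*Proof.* *Step 1: a family of DMs.* Write relative prices as
$$\rho=(p_1,\dots,p_{l-1})/p_l=(\alpha,\beta)\in\mathbb R^k_{++}\times\mathbb R^{m-1}_{++}.$$
For a function $\Xi(\rho)$, define
$$f_\Xi(w)=\inf_{\rho\gg0}\Big[\sum_j\rho_j^{-1}+\Xi(\rho)+\rho\cdot w\Big],\qquad u_\Xi(x)=-\exp\big(-x_l-f_\Xi(x_1,\dots,x_{l-1})\big).$$
For $\Xi=0$, we get $f_0(w)=2\sum_j\sqrt{w_j}$. The resulting $u_0$ is separable and has a negative definite Hessian on the open orthant.

Let $\sigma$ be uniform on $p_{u_0}([1/2,3]^l)$, which contains $P_{u_0}$ in its interior. For large $\Lambda$, the DM $u_0$ is regular and covered. Under $\sigma$, the vector $\rho$ lies in $[1/2,2]^{l-1}$ and has a bounded density.

Suppose that $\Xi$ is smooth, supported in a fixed compact subset of the open orthant, and small in $C^2$. The expression being minimized is then strictly convex. For $w\gg0$, its minimizer $\rho=\nabla f_\Xi(w)$ solves
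$$w_j=\rho_j^{-2}-\partial_j\Xi(\rho),\qquad j<l.\tag{13}$$
It follows that $f_\Xi-f_0$ is supported in a fixed compact subset of the open orthant. By the inverse function theorem, it tends to zero in $C^2$ with $\Xi$.

Thus $u_\Xi$ is a covered regular DM in $\mathcal U$. At every price in the support of $\sigma$, she buys a positive amount of good $l$, and (13) gives her demand for the other goods. If instead $\Xi=A(\alpha)+B(\beta)$, with each summand of the kind just described, the same reasoning applies to each block. In that case $f_\Xi$ is a sum over the two blocks, so $u_\Xi\in\mathcal C$.

*Step 2: two priors.* In any dimension, convolve white noise with a smooth radial function $\varphi$ supported in the ball of radius $1/2$ and normalized by $\int(\partial_1\varphi)^2=1$. This gives a smooth stationary Gaussian field whose gradient at each point is standard normal. Its restrictions to sets at mutual distance greater than one are independent. Let $F,F',F''$ be independent such fields in dimensions $l-1$, $k$ and $m-1$.

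Let $\chi_1(\alpha)$ and $\chi_2(\beta)$ be smooth cutoffs, compactly supported in the open orthants, that equal one near the cubes with sides $[1/2,2]$. For $h\to0$, put $T=\log(1/h)$ and $a=T^{-2}$. Define
$$\Xi_0=ah^4\chi_1(\alpha)F'(\alpha/h^2)+ah^2\chi_2(\beta)F''(\beta/h),\qquad\Xi_1=ah^2\chi_1(\alpha)\chi_2(\beta)F(\alpha,\beta/h).$$

By Fernique (1970), a centered Gaussian vector $V$ in a separable Banach space has $\mathbb E\exp(c\|V\|^2)<\infty$ for some $c>0$. Apply this to the $C^2$ norm of each field on a unit cube. Only $h^{-O(1)}$ unit cubes are involved, so with probability $1-o(1)$ all these norms are at most $C\sqrt T$.

On this event, both perturbations have $C^2$ norm $O(a\sqrt T)=o(1)$. Step 1 then applies to both, and $u_{\Xi_0}\in\mathcal C$.

*Step 3: the second prior is far from separability.* Work on the same event, with $u=u_{\Xi_1}$. For $x\in X$, let $\rho$ solve (13) with $w=(x_1,\dots,x_{l-1})$. Let $\rho^0=(\alpha^0(y),\beta^0(z))$ have coordinates $x_j^{-1/2}$. Then $|\rho-\rho^0|=O(ah\sqrt T)$. For $j\le k$,
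$$\frac{\partial_{y_j}u}{\partial_{z_1}u}=\frac{\rho_j}{\rho_{k+1}}=\left(\frac{z_1+\partial_{k+1}\Xi_1(\rho)}{y_j+\partial_j\Xi_1(\rho)}\right)^{1/2}=\sqrt{\frac{z_1}{y_j}}+\frac{ah\,(\partial_{k+1}F)(\alpha^0,\beta^0/h)}{2\sqrt{z_1y_j}}+o(ah).$$
The error is uniform. Indeed, $\partial_j\Xi_1=O(ah^2\sqrt T)$, while the quadratic remainder and the replacement of $\rho$ by $\rho^0$ each cost $O(a^2hT)$.

The first term on the right is a gradient in $y$, so it contributes nothing to $J_u$. Therefore
$$J_u(z)=\frac{ah}{2\sqrt{z_1}}H(\beta^0(z)/h)+o(ah),\qquad H(s)=\int_Y\sum_j\frac{\zeta_j(y)}{\sqrt{y_j}}\,(\partial_{k+1}F)(\alpha^0(y),s)\,dy .$$

The field $H$ is centered, stationary and Gaussian, and its law does not depend on $h$. Its variance is the squared $L^2$ norm of the convolution, in the first $k$ variables, of $\partial_{k+1}\varphi$ with a nonzero compactly supported function. Both Fourier transforms are nonzero entire functions, so their product is nonzero and the variance is positive.

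Values of $H$ at distance greater than one are independent. Thus $\int_{Z_0}|H(\beta^0(z)/h)|\,dz$ has a fixed positive mean and variance $O(h^{m-1})$. By (8), $d(u_{\Xi_1})\ge c_0ah$ with probability $1-o(1)$, for some constant $c_0>0$. Choose $h$ so that $c_0ah=\varepsilon$. Then $h\le C\varepsilon\log^2(1/\varepsilon)$.

*Step 4: the data do not distinguish the priors.* Generate observations under each prior from (13) and the budget identity. Outside events of probability $o(1)$, these are the choices of DMs to which the test's guarantees apply. The rejection probabilities under the two priors must therefore differ by at least $1/3-o(1)$.

Suppose that every two sampled prices satisfy $|\alpha-\alpha'|>h^2$ and $|\beta-\beta'|>h$. Conditional on such prices, under either prior, the $n$ gradients $\nabla\Xi(\rho)$ are independent centered Gaussian vectors with covariance
$$\operatorname{diag}\big(a^2h^4I_k,\ a^2h^2I_{m-1}\big).$$
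The two conditional laws of the data are then identical. The condition on prices fails with probability at most $Cn^2(h^{2k}+h^{m-1})$. Since $m-1\ge2k$, we must have $Cn^2h^{2k}\ge1/4$ for small $\varepsilon$. Hence $n\ge ch^{-k}$, which proves the theorem. $\square$

## 6 Extensions and Other Properties

### 6.1 Repeated Testing

Because $\mathcal T_0$ has size zero, it can be run after every new observation, and for any number of candidate partitions, without a correction for multiple testing. Each rejection is supported by two observations that can be checked by hand.

### 6.2 Choice under Risk

Let the goods be claims on $l\ge3$ states with fixed probabilities. Expected utility is additive across states, so every pair of states forms a separable group. Checking (1) on all pairs of states is therefore a size-zero test of expected utility.

Suppose that a covered regular DM has $\mathcal R_g(u)\ge R>0$ for some pair $g$, which is a violation of the sure-thing principle. By Theorem 3.2, she is rejected with probability at least $1-\delta$ after $CR^{-3/2}\log(1/\delta)$ observations. The exponent is the same for any number of states.

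## 7 Conclusion

Functional restrictions can be tested on finite data with no false rejections. For weak separability, comparing pairs of observations within each group suffices, and the exponent of the sample size depends only on the largest group. When a single group is small relative to the set of goods, the NP-complete exact test cannot improve the exponent $k+1$. With a known smoothness constant, allowing false rejections cannot improve the exponent $k$.

Three questions remain open. We do not know the optimal exponents when the group contains more than a third of the goods. Our lower bounds concern $C^2$ neighborhoods, so further smoothness may permit faster rates. Finally, the tests assume that choices are observed exactly, and the optimal rates under measurement error are unknown.
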